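# The factor two of the slope heuristics for arbitrary smooth models, at almost every distribution

Claude

*Autonomous unpublished manuscript*

The slope heuristics rests on one identity: the optimal penalty is twice the minimal penalty, the latter being the expected empirical excess risk. Arlot and Massart proved it for histograms and conjectured that it is general. We prove it, up to $o(1/n)$, for every fixed model whose losses are bounded in Hölder norm of order $\beta>d$ in the covariate $X\in[0,1]^d$ and involve the response through finitely many fixed functions. The model may be nonconvex, singular or infinite-dimensional. The result holds at almost every distribution with a bounded design density, in the sense of an arbitrarily small Gaussian perturbation which does not depend on $n$. The threshold is sharp: for each $\beta<d$, one least-squares model violates the identity at every distribution with a continuous positive design density, a continuous regression function and a noise level bounded from below. We also give a non-asymptotic version for bounded contrasts and models growing with $n$, under a perturbation depending on $n$ and with an explicit remainder.

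*AMS subject classifications:* Primary 62G05; secondary 62G20, 62F12.

*Keywords and phrases:* slope heuristics, minimal penalty, singular models, prevalence, Alexandrov's theorem, maximal inequality.

## 1. Introduction

A minimum contrast estimator has a larger risk than the best element of its model, by some amount $p_1$. It has a smaller empirical risk, by some amount $p_2$. An unbiased penalty must compensate for both. The criteria of Akaike and Mallows, and the slope heuristics of Birgé and Massart [BM07], all rely on $p_1\approx p_2$.

Arlot and Massart [AM08] proved this approximation for histograms in heteroscedastic regression on a random design. They conjectured that the restriction to histograms is technical, pointing to experiments with mixtures and clustering. In their conclusion they put the approximation forward as a principle for general contrasts.

It has since been proved in several settings: linear models in least-squares density estimation (Lerasle [Ler12]), linear models with localized bases in regression (Saumard [Sau12], Navarro and Saumard [NS17]), and regular contrasts (Saumard [Sau10]). For a fixed parametric model with a nondegenerate optimum, it goes back to Takeuchi [Tak76]. Counting parameters fails at singularities [LW15, MAR22], although Watanabe [Wat09] obtained the symmetry for analytic models containing the truth.

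For general models, Boucheron and Massart [BM11] proved that $p_2$ concentrates. Concentration of $p_1$ is known under convexity-type conditions [Cha14, vdGW17, Sau17]. These concentration results do not compare the two quantities. Arlot's survey [Arl19a] and its rejoinder [Arl19b] stress the lack of a theory for mixtures, especially when all the models are biased.

Some restriction is needed. If a model has two elements with the same risk and different losses, then $p_1=0$, while $\mathbb E[p_2]$ is of order $n^{-1/2}$. Previous works avoid such situations by assumptions on the geometry of the model. We make no such assumption, and discard a null set of distributions instead. We prove three results.

- **Fixed smooth models** (Thm. 1). If the losses have Hölder smoothness $\beta>d$, in the sense of Sect. 2.3, then $n\mathbb E|p_1-p_2|\to0$ at almost every distribution with a bounded design density. Moreover $n\mathbb E[p_2]$ has a finite limit, which can be estimated from training errors. This covers Gaussian mixtures with any number of components and smooth neural networks, with parameters in compact sets.
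- **The threshold** (Thm. 2). For $\beta<d$, there is a least-squares model for which the optimal and minimal penalties are equivalent along a subsequence, and both much larger than $1/n$. This happens at every distribution satisfying mild continuity and nondegeneracy conditions.
- **Large models** (Thm. 3). For any bounded contrast and any model, $p_1\approx p_2$ holds non-asymptotically after a random perturbation depending on $n$, for most amplitudes and up to an explicit remainder. This applies to unions of exponentially many histogram models on a common grid, of the kind considered in Sect. 4.3 of [AM08].

That generic optimization problems are nondegenerate is a classical theme in finite dimension [SR79, DIL16]. Perturbing the input at random is the idea of smoothed analysis [ST04], and second-order expansions of optimal values are used in statistics by Shapiro [Sha00]. Our starting point is Alexandrov's theorem, by which a convex function on $\mathbb R^N$ is almost everywhere twice differentiable. Infinite-dimensional second derivatives are studied in [BG06].

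The difficulty here is that the expansion is needed in the direction of $P_n-P$, which is much rougher than the perturbation. We handle it with two inequalities for convex functions: a dimension-free maximal inequality, and a Gaussian comparison with relative error.

Sect. 2 sets up the framework and Sect. 3 states the results. Their consequences are discussed in Sect. 4. The proofs are in the Appendix.

## 2. Framework

### 2.1. Minimum contrast estimation

We observe $Z_1,\dots,Z_n$, i.i.d. with law $P$ and empirical measure $P_n$. Given a contrast $\gamma$ and a model $S$, let
$$s_S\in\arg\min_{t\in S}P\gamma(t),\qquad \widehat s\in\arg\min_{t\in S}P_n\gamma(t).$$
We assume throughout that minimizers exist, and that they and the suprema below are measurable. Ties are broken arbitrarily.

### 2.2. Minimal and optimal penalties

As in [AM08], define
$$p_1=P(\gamma(\widehat s)-\gamma(s_S)),\qquad p_2=P_n(\gamma(s_S)-\gamma(\widehat s)),\qquad \mathrm{pen}_{\rm id}=(P-P_n)\gamma(\widehat s).$$
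Following that paper, we call $\mathbb E[p_2]$ the *minimal penalty* and $\mathbb E[\mathrm{pen}_{\rm id}]=\mathbb E[p_1+p_2]$ the *optimal penalty*.

Both are read from the convex function
$$b(r)=\sup_{t\in S}\,(P+r(P_n-P))(\gamma(s_S)-\gamma(t)).$$
Taking $t=\widehat s$ gives $b(r)\ge -p_1+r(p_1+p_2)$, with equality at $r=1$. Hence, for every $\varepsilon>0$,
$$p_2=b(1),\qquad \frac{b(1)-b(1-\varepsilon)}{\varepsilon}\le p_1+p_2\le\frac{b(1+\varepsilon)-b(1)}{\varepsilon}.\tag{1}$$
The factor two therefore follows if $b(r)$ is nearly proportional to $r^2$.

For even $n$, we also use the half-sample statistic
$$\widehat p=\min_{t\in S}P_n\gamma(t)-\binom n{n/2}^{-1}\sum_{|I|=n/2}\min_{t\in S}P_I\gamma(t),$$
where $P_I$ is the empirical measure of $(Z_i)_{i\in I}$. It is a resampling estimate of $p_2$, in the spirit of [Arl09]. Let $p_2(I)$ denote $p_2$ computed on the subsample $I$. Since the $P_I$ average to $P_n$,
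$$\widehat p=\operatorname{Ave}_I\,p_2(I)-p_2.\tag{2}$$

### 2.3. Smooth models

Let $Z=(X,Y)\in[0,1]^d\times\mathcal Y$. Fix a probability $\nu$ on $\mathcal Y$ and bounded functions $\chi_1=1,\chi_2,\dots,\chi_q$, orthonormal in $L^2(\nu)$. Put $\mu=\mathrm{Leb}\otimes\nu$. The norm of $C^\beta$ controls the derivatives up to order $\lceil\beta\rceil-1$, and the Hölder constant of the last ones with exponent $\beta-\lceil\beta\rceil+1$.

**(Ah$_\beta$)** For some bounded $\gamma_0$ and some $R<\infty$, every $t\in S$ satisfies
$$\gamma(t,(x,y))=\gamma_0(x,y)+\sum_{i=1}^q\chi_i(y)f_{t,i}(x),\qquad \|f_{t,i}\|_{C^\beta}\le R .$$

Nothing is assumed about the dependence on $t$. Here are some examples.

- Least-squares regression with $|Y|\le1$, where $S$ is any uniformly closed, bounded subset of $C^\beta$. The $\chi_i$ span $\{1,y\}$.
- Logistic classification over such a set, for instance a neural network with a smooth activation and weights in a compact set.
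- Maximum likelihood for Gaussian mixtures truncated to the cube, with means and nonsingular covariances in a compact set. Here $q=1$ and $\beta$ is arbitrary. The number of components may be fixed or left free.

### 2.4. Almost every distribution

Let $V_l$ be the space of functions $\sum_i\chi_i(y)g_i(x)$, where the $g_i$ are tensor-product splines of degree $\lceil\beta\rceil$ with simple knots on the grid of mesh $2^{-l}$. Let $V_{-1}$ be the constants. Let $e_l(z)\in\mathbb R^{N_l}$ list an orthonormal basis of $V_l\ominus V_{l-1}$ in $L^2(\mu)$.

For $\beta>d$, fix $\delta\in(0,\beta-d)$ and $\eta>0$. With independent standard Gaussian vectors $G_l$, define
$$W=\sum_{l\ge0}\tau_l\langle G_l,e_l\rangle,\qquad \tau_l=\eta\,2^{-l(d/2+\delta)}.\tag{3}$$
Almost surely the series converges uniformly, $W$ is continuous in $x$, and $\int W\,d\mu=0$.

We consider distributions $P=P_0+W\mu$, where $P_0$ is arbitrary. If $P_0\ge c\mu$ for some $c>0$, then $P$ is a probability on an event whose probability tends to one as $\eta\to0$. Any $P_0$ can be brought to this case by mixing it with an arbitrarily small amount of $\mu$. Requiring a property for every $P_0$ and almost every $W$ is the usual substitute for Lebesgue measure in infinite dimension [HSY92].

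## 3. Theoretical results

### 3.1. Fixed models

In the next statement, expectations are taken over the sample only.

**Theorem 1.** *Assume* **(Ah$_\beta$)** *with $\beta>d$, and that $X$ has a bounded density under $P_0$. For almost every $W$ such that $P=P_0+W\mu$ is nonnegative, the function $\gamma(s_S)$ is unique, and there are $\lambda_k\ge0$ with $\kappa=\sum_k\lambda_k<\infty$ such that the following hold as $n\to\infty$.*

*(i) The optimal penalty is twice the minimal one, up to $o(1/n)$:*
$$n\,\mathbb E|p_1-p_2|\to0,\qquad n\,\mathbb E[p_2]\to\kappa,\qquad n\,\mathbb E[\mathrm{pen}_{\rm id}]\to2\kappa .$$

*(ii) Both $np_1$ and $np_2$ converge in law to $\sum_k\lambda_k\xi_k^2$, where the $\xi_k$ are i.i.d. standard Gaussian. If $\kappa>0$, then $p_1/p_2\to1$ in probability.*

*(iii) Along even $n$, $\mathbb E|n\widehat p-\kappa|\to0$.*

*(iv) For every $g\in\bigcup_lV_l$ with $\int g\,d\mu=0$, the variable $\sqrt n\int(\gamma(\widehat s)-\gamma(s_S))g\,d\mu$ converges in law to a centered Gaussian, possibly degenerate.*

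Thus, at almost every distribution, the model behaves like a regular parametric one. In particular $\mathbb E[p_1]=O(1/n)$ even when $S$ is infinite-dimensional, and no margin condition is assumed. The constant $\kappa$ takes the place of $\sigma^2D_m$ in Mallows' $C_p$. It may vanish, as it does for a finite model.

The same law of $W$ serves for all models satisfying **(Ah$_\beta$)**. The theorem therefore holds simultaneously on any countable collection of them.

### 3.2. The smoothness threshold

The empirical process indexed by a Hölder ball satisfies the central limit theorem as soon as $\beta>d/2$. The factor two needs twice as much smoothness.

**Theorem 2.** *Consider least-squares regression with $X\in[0,1]^d$ and $|Y|\le1$, and let $0<\beta<d$. There is a uniformly closed, bounded subset $S$ of $C^\beta$ with the following property. Suppose that $X$ has a continuous positive density, that $\mathbb E[Y|X=\cdot\,]$ is continuous, and that $\operatorname{Var}(Y|X)\ge\sigma_{\min}^2>0$. Then, along some sequence of sample sizes,*
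$$n\,\mathbb E[p_2]\to\infty\qquad\text{and}\qquad\frac{\mathbb E[\mathrm{pen}_{\rm id}]}{\mathbb E[p_2]}\to1 .$$

The failure occurs at every such distribution, so no other notion of null set could repair it. We do not settle the case $\beta=d$.

### 3.3. Large models

Now the sample space, the distribution $P_0$ and the model $S$ are arbitrary, and they may depend on $n$.

Let $e$ be a bounded $\mathbb R^N$-valued function with $P_0e=0$ and $P_0ee^\top=I$. Let $\Pi$ be the orthogonal projection of $L^2(P_0)$ onto the span of its coordinates. With $G$ standard Gaussian in $\mathbb R^N$, put
$$\Lambda=\Big(\mathbb E\sup_z|\langle G,e(z)\rangle|\Big)^2,\qquad 
\omega=\sup_{P,k}\ \mathbb E\sup_{t,t'\in S}\big|(P_k-P)(I-\Pi)(\gamma(t)-\gamma(t'))\big| .$$
The outer supremum is over $k\in\{n/2,n\}$ and distributions $P$ with $|dP/dP_0-1|\le1/2$. Thus $\omega$ measures the sampling noise in the directions which $e$ misses.

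Given $\varepsilon$ and an amplitude $T$, the data are drawn from
$$P=\big(1+\sqrt{T/n}\,\langle G,e\rangle\big)P_0 .\tag{4}$$
If this density differs from $1$ by more than $\varepsilon^2/2$ somewhere, we take $P=P_0$ instead.

**Theorem 3.** *There are absolute constants $c,C>0$ such that the following holds. Assume that $|\gamma|\le1$, that $n$ is even, that $0<\varepsilon\le1/4$, and that $\Lambda(\ln n)^2\le c\,\varepsilon^8n$. Put $T_0=\varepsilon^{-3}\ln n$.*

*For every $T\in[T_0,2T_0]$ outside a set of relative measure at most $C\varepsilon$, there is a number $\bar p\ge0$ such that each $\Xi\in\{p_1,\ p_2,\ \widehat p,\ \mathrm{pen}_{\rm id}/2\}$ satisfies*
$$|\mathbb E[\Xi]-\bar p|\le C\Big(\varepsilon\bar p+\frac{\omega+n^{-3}}\varepsilon\Big),\tag{5}$$
*and, with probability at least $1-n^{-2}$,*
$$|\Xi-\bar p|\le C\Big(\varepsilon\bar p+\frac\omega\varepsilon+\frac{\ln n}{\varepsilon^{5/2}\sqrt n}\Big).\tag{6}$$
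*Expectation and probability are taken over both $G$ and the sample.*

### 3.4. Comments

*3.4.1. The remainder $\omega$.* Assume **(Ah$_\beta$)** with $\beta>d/2$, and that $dP_0/d\mu$ lies between two positive constants. Let $e$ span the $P_0$-centered functions of $V_l$. We check in Sect. A.4 that
$$\Lambda\le C(l+1)2^{ld},\qquad \omega\le CR\,2^{-l(\beta-d/2)}n^{-1/2}.\tag{7}$$
For fixed $\varepsilon$ and the largest admissible $l$, the bound on $\omega$ is $Rn^{-\beta/d}$ up to logarithms. For fixed $R$ and $\beta\neq d$, this is negligible against $1/n$ exactly when $\beta>d$, in agreement with Thms. 1 and 2.

*3.4.2. What is excluded.* Thms. 1 and 3 say nothing about a prescribed distribution. They are meant for biased models, since the distributions for which a smooth model is well specified typically form a null set. Also, the perturbation (4) is small in the uniform norm, but it exceeds the sampling noise in each direction of $e$. The values of $p_1$ and $p_2$ under $P$ may therefore differ from their values under $P_0$.

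## 4. Practical use of the factor two

### 4.1. Data-driven penalties

Under the assumptions of Thm. 1, at almost every distribution and along even $n$,
$$\mathbb E\big[P_n\gamma(\widehat s)+2\widehat p\,\big]=\mathbb E\big[P\gamma(\widehat s)\big]+o(1/n).$$
This criterion uses training errors only. It requires no dimension, Hessian or identifiable parametrization. It gives a precise form, for smooth models, to the belief expressed in Sect. 4.2 of [AM08] that resampling estimates the penalty well beyond histograms.

### 4.2. Reading the slope

The minimal penalty is often estimated from the decrease of the empirical risk over large models, whose bias is thought to be constant. For fixed smooth models, this requires caution.

**Corollary 4.** *Let $S$ and $S'$ satisfy the assumptions of Thm. 1, with the same $\gamma$, $\gamma_0$ and $\chi_i$. For almost every $W$ such that $P\ge0$, if $\min_SP\gamma=\min_{S'}P\gamma$, then $\kappa(S)=\kappa(S')$ and*
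$$n\,\mathbb E\Big|\min_SP_n\gamma-\min_{S'}P_n\gamma\Big|\to0 .$$

So, generically, enlarging a smooth model without reducing its bias costs nothing at order $1/n$, and produces no slope at that order. We make no claim about the efficiency of the dimension-jump algorithm.

### 4.3. Large number of models

Consider regression with $|Y|\le1/2$ and a noise level bounded from below. Fix a grid of $D$ cells, each of $P_0$-probability at least a constant times $1/D$. Let $S$ be any set of histograms on this grid with values in $[-1/2,1/2]$. For instance, $S$ may consist of all those with a given number of pieces, which is one of the grouped models of Sect. 4.3 of [AM08].

Let $e$ span the centered combinations of $\mathbb 1_I(x)$ and $y\mathbb 1_I(x)$, where $I$ ranges over the cells. Then $\omega=0$ and $\Lambda\le CD\ln(2D)$. Thm. 3 applies for $D$ up to a constant times $\varepsilon^8n/(\ln n)^3$, however many partitions are grouped. For the perturbed distribution, it gives the factor two in expectation. It also gives it with high probability when $\bar p$ dominates the last term of (6).

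## 5. Conclusion

The approximation $p_1\approx p_2$ does not require the model to be linear. It follows from the convexity of the optimal value as a function of the distribution, and every model has this property. When $\beta>d$, convexity forces a second-order expansion in the direction of the empirical process at almost every distribution. When $\beta<d$, a model can gain more than $1/n$ by fitting isolated observations, at almost no cost in risk, and the identity can fail everywhere. The critical case remains open, as does the behaviour of general models at a prescribed distribution.

## Appendix: Proofs

### A.1. Conventions and notations

The letters $C,c$ denote positive constants which may change from line to line. They are absolute in Thm. 3 and Props. 5 and 6. Elsewhere they may depend on the fixed objects in the assumptions, but not on $n$, $l$, $k$ or $R$. The letter $K$ denotes a finite constant which may also depend on $S$ and $P$. The vectors $G,G'$ are independent and standard Gaussian.

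If $B$ is convex and $0<\theta<1$, then
$$(1+\theta)B\Big(\frac{x}{1+\theta}\Big)-\theta B\Big(-\frac y\theta\Big)\le B(x+y)\le(1-\theta)B\Big(\frac x{1-\theta}\Big)+\theta B\Big(\frac y\theta\Big).\tag{8}$$

We use Alexandrov's theorem [EG92, Sect. 6.4]: a convex function on $\mathbb R^N$ has a second-order Taylor expansion at Lebesgue-almost every point. We also use the Hoeffding, bounded difference and Gaussian concentration inequalities [Mas07]. Props. 5 and 6 are stated in Sect. A.5.

### A.2. Proof of Thm. 1 and Cor. 4

*Coordinates.* The splines are polynomials of bounded degree on each of the $2^{ld}$ cells. Hence $\|g\|_\infty^2\le C2^{ld}\|g\|^2_{L^2(\mu)}$ on $V_l$, and
$$N_l\le\sup_z|e_l(z)|^2\le C2^{ld}.\tag{9}$$
On each cell, the supremum of $|\langle G_l,e_l\rangle|$ is controlled by a bounded number of Gaussian variables of variance at most $C2^{ld}$. Therefore
$$\mathbb E\|\langle G_l,e_l\rangle\|_\infty\le C2^{ld/2}\sqrt{l+1},\tag{10}$$
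which proves the uniform convergence of (3).

A function $f\in C^\beta$ is within uniform distance $C\|f\|_{C^\beta}2^{-l\beta}$ of the splines of level $l$ [Sch07, Chap. 12]. So
$$\gamma(t)=\gamma_0+\mathrm{const}(t)+\sum_{l\ge0}\langle c_l(t),e_l\rangle,\qquad |c_l(t)|\le a_l:=CR\,2^{-l\beta}.\tag{11}$$
By (9), this series converges uniformly whenever $\beta>d/2$.

For sequences $x=(x_l)$ with $\sum_la_l|x_l|<\infty$, define the convex function
$$\varphi(x)=\sup_{t\in S}\{-P_0\gamma(t)-\langle c(t),x\rangle\}.$$
It is $a_l$-Lipschitz in the block $x_l$. Let $U=(\tau_lG_l)_l$. Up to a term independent of $t$, we have $P\gamma(t)=P_0\gamma(t)+\langle c(t),U\rangle$. Thus
$$\begin{aligned}B(x)&:=\sup_{t\in S}\{P(\gamma(s_S)-\gamma(t))+\langle c(s_S)-c(t),x\rangle\}\\&=\varphi(U+x)-\varphi(U)+\langle c(s_S),x\rangle .\end{aligned}$$
The function $B$ is convex, nonnegative, zero at $0$, and $2a_l$-Lipschitz in block $l$.

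Let $h_n=((P_n-P)e_l)_l$, so that $b(r)=B(rh_n)$. For a set $\mathcal L$ of levels, $h_n^{\mathcal L}$ denotes $h_n$ with the other blocks set to zero.

*Step 1: one block, Gaussian noise.* Let $\zeta=(\beta-d-\delta)/2>0$. Then
$$a_l\sqrt{N_l}/\tau_l\le CR\eta^{-1}2^{-2\zeta l}.$$
Apply Prop. 5 to block $l$, conditionally on the other blocks, with $\alpha=2^{-\zeta l}$. The linear term of $B$ has mean zero. By the Borel–Cantelli lemma, for almost every $W$ there is $K$ such that
$$\mathbb E\,B(\sigma G)\le K2^{-\zeta l}\sigma^2\tag{12}$$
for all $l$ and all $\sigma$, where $G$ is standard Gaussian in block $l$. From now on $W$ satisfies (12) and $P\ge0$.

*Step 2: one block, sampling noise.* We claim that for all $n$, $l$ and real $r$,
$$n\,\mathbb E\,B(rh_n^{\{l\}})\le K(1+r^2)2^{-\zeta l}.\tag{13}$$
The design density under $P$ and the $\chi_i$ are bounded. So $\operatorname{Cov}(e_l(Z))\preceq vI$ for some $v\ge1$ independent of $l$.

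Suppose first that $n\ge2$ and $n\ge C2^{ld}(\ln n)^2$. Apply Prop. 6 with $\theta=1/10$ to the vectors $(e_l(Z_i)-Pe_l)/\sqrt v$ and the function $x\mapsto B(r\sqrt{v/n}\,x)$. By (12), the left side of (13) is at most $Kr^22^{-\zeta l}+K|r|a_l$.

Otherwise $n\le C2^{ld}(l+1)^2$. The Lipschitz property and (9) then bound the left side of (13) by
$$C|r|a_l\sqrt{n2^{ld}}\le CR|r|(l+1)2^{-l(\beta-d)}.$$
This proves (13) in both cases.

*Step 3: many blocks.* Let $J\ge-1$ and $\mathcal L\subset\{l>J\}$. The weights $w_l=1/((l-J)(l-J+1))$, $l>J$, sum to one. By convexity and $B(0)=0$,
$$B(rh_n^{\mathcal L})\le\sum_{l\in\mathcal L}w_lB(rh_n^{\{l\}}/w_l).$$
With (13), we get for all $n$
$$n\,\mathbb E\,B(rh_n^{\mathcal L})\le K(1+r^2)2^{-\zeta J}.\tag{14}$$

*Step 4: finitely many blocks.* By the theorems of Alexandrov and Fubini, for almost every $W$ and every $J$, the restriction of $\varphi(U+\cdot)$ to the blocks $l\le J$ has a second-order expansion at $0$.

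For each minimizer $t$ of the risk, the first blocks of $-c(t)$ form a subgradient at $0$, so they equal the gradient. Hence all minimizers have the same $c(t)$. Their losses then differ by constants, and these constants vanish because their risks are equal.

It also follows that there is a nonnegative quadratic form $Q$ on finitely supported sequences such that $B(x)=Q(x)+o(|x|^2)$ on the blocks $l\le J$, for each $J$. Since $B$ is Lipschitz there, $B(x)/|x|^2$ is bounded there.

The variables $n|h_n^{\le J}|^2$ are bounded in $L^2$, hence uniformly integrable. Therefore, for finite $\mathcal L$, finitely supported $x$ and real $r$,
$$\mathbb E\big|nB(rh_n^{\mathcal L}+x/\sqrt n)-Q(r\sqrt n\,h_n^{\mathcal L}+x)\big|\to0.\tag{15}$$

Let $\Gamma$ be the centered Gaussian sequence with the covariance of $(e_l(Z))_l$. For finite $\mathcal L$, we have $\mathbb EQ(\sqrt n\,h_n^{\mathcal L})=\mathbb EQ(\Gamma^{\mathcal L})$. By (14) and (15),
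$$\mathbb EQ(\Gamma^{\mathcal L})\le K2^{-\zeta J}\qquad\text{for every finite }\mathcal L\subset\{l>J\}.$$
So $\Gamma^{\le J}$ converges in mean square, in the Hilbert space associated with the seminorm $Q^{1/2}$, to a centered Gaussian vector. Let $(\lambda_k)$ be the eigenvalues of its covariance. Then $Q(\Gamma^{\le J})$ converges in law to $\sum_k\lambda_k\xi_k^2$, and
$$\kappa_J:=\mathbb EQ(\Gamma^{\le J})\to\kappa=\sum_k\lambda_k<\infty .$$

*Step 5: the full expansion.* Fix $r$ and a finitely supported $x$, and take $J$ beyond the support of $x$. Apply (8), with $\theta\le1/2$, to the sum of $rh_n^{\le J}+x/\sqrt n$ and $rh_n^{>J}$. By (14) and (15),
$$\begin{aligned}&\limsup_n\mathbb E\big|nB(rh_n+x/\sqrt n)-Q(r\sqrt n\,h_n^{\le J}+x)\big|\\&\qquad\le2\theta\big(r^2\kappa_J+Q(x)\big)+2K\theta(1+r^2\theta^{-2})2^{-\zeta J}.\end{aligned}$$
Letting $J\to\infty$ and then $\theta\to0$ gives
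$$\lim_{J\to\infty}\limsup_{n\to\infty}\mathbb E\big|nB(rh_n+x/\sqrt n)-Q(r\sqrt n\,h_n^{\le J}+x)\big|=0.\tag{16}$$

*Proof of (i) and (ii).* Take $r=1$ and $x=0$ in (16). This gives $n\mathbb E[p_2]\to\kappa$. With the finite-dimensional central limit theorem, it also gives the limit law of $np_2$.

Comparing a general $r$ with $r=1$ in (16) gives $n\mathbb E|b(r)-r^2b(1)|\to0$. By (1),
$$\limsup_nn\,\mathbb E|p_1-p_2|\le\varepsilon\kappa\qquad\text{for every }\varepsilon>0 .$$
If $\kappa>0$, the limit law has no atom at zero, so $p_1/p_2\to1$ in probability.

*Proof of (iii).* Use (2), and (16) at the sample sizes $n/2$ and $n$. Up to an $L^1$ error which vanishes as $n\to\infty$ and then $J\to\infty$, the variable $n\widehat p$ equals
$$n\big(\operatorname{Ave}_IQ(h_I^{\le J})-Q(h_n^{\le J})\big)=\frac n{n-1}\operatorname{tr}(Q_J\widehat\Sigma_J).$$
Here $h_I$ is $h_n$ computed on $I$, $Q_J$ is the matrix of $Q$ on the blocks $l\le J$, and $\widehat\Sigma_J$ is the empirical covariance of $(e_l(Z))_{l\le J}$. The equality is the variance formula for sampling without replacement. The right side tends to $\kappa_J$ in $L^1$.

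*Proof of (iv).* Write $g=\sum_l\langle x_l,e_l\rangle$ and $\Delta=c(s_S)-c(\widehat s)$. The integral in (iv) is $-\langle\Delta,x\rangle$. Since $\Delta$ is a subgradient of $B$ at $h_n$, for every $\varepsilon>0$,
$$\pm\sqrt n\langle\Delta,x\rangle\le\frac n\varepsilon\big(B(h_n\pm\varepsilon x/\sqrt n)-B(h_n)\big).$$
Let $Q(\cdot,\cdot)$ be the bilinear form of $Q$. By (16), $\sqrt n\langle\Delta,x\rangle$ differs from $2Q(\sqrt n\,h_n^{\le J},x)$ by at most $\varepsilon Q(x)$, plus an $L^1$ error which vanishes as $n\to\infty$ and then $J\to\infty$. The variable $2Q(\sqrt n\,h_n^{\le J},x)$ converges in law to the Gaussian $2Q(\Gamma^{\le J},x)$, which itself converges in $L^2$ as $J\to\infty$. Since $\varepsilon$ is arbitrary, (iv) follows. □

*Proof of Cor. 4.* Let $\varphi'$ be associated with $S'$. The two minimal risks are equal exactly when $\varphi(U)=\varphi'(U)$.

Fix $J$ and condition on the blocks $l>J$. Almost every point of the finite-dimensional set $\{\varphi=\varphi'\}$ is a density point of that set, at which both functions have second-order expansions. These expansions coincide. Otherwise $\varphi-\varphi'$ would be nonzero on a cone near that point, contradicting density.

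Thus $S$ and $S'$ have the same optimal loss and the same form $Q$, hence the same $\kappa$. The difference of their minimal empirical risks is then $p_2(S')-p_2(S)$, and (16) concludes. □

### A.3. Proof of Thm. 2

*The model.* Take disjoint cubes $I_k\subset[0,1]^d$ with volumes $v_k>0$. Split $I_k$ into $M_k$ congruent subcubes of volume $w_k=v_k/M_k$, which we call the subcubes of level $k$.

Let $\phi\ne0$ be a $C^\infty$ function supported in the open unit cube, with $|\phi|\le1$ and $\int\phi=0$. Let $\phi_j$ be its rescaling to the subcube $j$, and let $k(j)$ be the level of $j$. Put $\alpha_k=w_k^{\beta/d}$ and
$$S=\Big\{\sum_j\epsilon_j\alpha_{k(j)}\phi_j:\ \epsilon_j=\pm1\Big\}.$$

Fix $\beta/d<\varrho_1<\varrho_2<1$ and let $L_k=\ln(1/w_k)$. Choose the $M_k$ inductively, so large that $w_k$ decreases and
$$\alpha_kv_k\le\tfrac12\alpha_{k-1}v_{k-1},\qquad \alpha_kv_kw_k^{-\varrho_1}\ge k,\qquad L_kw_{k-1}^{3/2}\ge k,\qquad \frac{L_k}{\ln L_k}\ge k\sum_{i<k}M_i.\tag{17}$$
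The supports are disjoint, so $S$ is bounded in $C^\beta$. It is compact in the uniform norm because $\alpha_k\to0$.

Disjointness also implies that $t^2$ is the same function for all $t\in S$. Put $u_j=P(y\phi_j)$ and $\widehat u_j=P_n(y\phi_j)$. The estimator chooses the sign of $\widehat u_j$, and $s_S$ chooses that of $u_j$. Hence
$$\mathbb E[p_2]=2\sum_j\alpha_{k(j)}(\mathbb E|\widehat u_j|-|u_j|),\qquad 
\mathbb E[p_1]\le4\sum_j\alpha_{k(j)}|u_j|\,\mathbb P(\widehat u_ju_j\le0).\tag{18}$$
All the terms of the first sum are nonnegative.

*Choice of the sample size.* For large $k$, there are at least $cL_k$ powers of two in $[w_k^{-\varrho_1},w_k^{-\varrho_2}]$. For a given $j$, at most $C\ln L_k$ of them satisfy $L_k^{-1}<\sqrt n|u_j|<L_k$. By (17), we can choose one of them, $n=n_k$, for which no $j$ of level less than $k$ satisfies these inequalities.

*Levels at least $k$.* The product of the design density and the regression function is uniformly continuous, and $\int\phi_j=0$. So $|u_j|=o(w_{k(j)})$, uniformly as $k(j)\to\infty$. By (17), these levels contribute $o(\alpha_kv_k)$ to $\mathbb E[p_1]$.

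For $j$ of level $k$, restrict to the event that exactly one observation falls in the subcube $j$. Since $nw_k\to0$ and $\mathbb E[|Y|\,|\,X]\ge\sigma_{\min}^2$,
$$\mathbb E|\widehat u_j|\ge(1-Cw_k)^{n-1}P|y\phi_j|\ge cw_k .$$
Thus $\mathbb E[p_2]\ge c\,\alpha_kv_k$ for large $k$. By (17), $n_k\mathbb E[p_2]\to\infty$.

*Levels less than $k$.* If $\sqrt n|u_j|\ge L_k$, Hoeffding's inequality bounds the probability in (18) by $e^{-L_k^2/2}$. Since $\alpha_kv_k\ge w_k^2$, these indices together contribute $o(\alpha_kv_k)$ to $\mathbb E[p_1]$.

Otherwise $\sqrt n|u_j|\le1/L_k$. The variable $D=\widehat u_j-u_j$ satisfies $\mathbb ED^2\ge cw_{k-1}/n$ and $\mathbb ED^4\le C/n^2$. By Hölder's inequality,
$$\mathbb E|D|\ge(\mathbb ED^2)^{3/2}(\mathbb ED^4)^{-1/2}\ge cw_{k-1}^{3/2}n^{-1/2}\ge ck|u_j| .$$
So $\mathbb E|\widehat u_j|-|u_j|\ge(ck-2)|u_j|$, and these indices contribute $o(\mathbb E[p_2])$ to $\mathbb E[p_1]$.

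Altogether $\mathbb E[p_1]=o(\mathbb E[p_2])$ along $(n_k)$. □

### A.4. Proof of Thm. 3

Let $\theta=\varepsilon^2$, $u=\sqrt{T/n}\,G$ and $c(t)=P_0(e\gamma(t))$. By Bessel's inequality $|c(t)|\le1$. Hence
$$\varphi(x)=\sup_{t\in S}\{-P_0\gamma(t)-\langle c(t),x\rangle\}$$
is convex and $1$-Lipschitz. Since $\mathbb E|\langle G,e(z)\rangle|=\sqrt{2/\pi}\,|e(z)|$, we have $N\le\sup|e|^2\le2\Lambda\le n$.

*Good amplitudes.* The function $x\mapsto\mathbb E\varphi(xG/\sqrt n)$ is convex, even and $1$-Lipschitz. Let $D(v)$ be its right derivative at $\sqrt v$. Then $D$ is nondecreasing with values in $[0,1]$. The function $H(v)=\mathbb E\varphi(\sqrt{v/n}\,G)$ has right derivative $D(v)/(2\sqrt v)$.

The function $F=\ln(D+n^{-3})$ is nondecreasing, so
$$\int_{T_0}^{2T_0}(F(T+4)-F(T))\,dT\le4\ln(1+n^3).$$
By Markov's inequality, $F(T+4)-F(T)\le\ln(1+\theta)$ outside a set of measure at most $C\theta^{-1}\ln n=C\varepsilon T_0$.

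Fix such a $T$ and put $\bar p=D(T)/(2\sqrt T)$. Since $1/T\le\theta$,
$$|H(T+\sigma^2)-H(T)-\sigma^2\bar p|\le C(\theta\bar p+n^{-3})\qquad\text{for }0\le\sigma\le2.\tag{19}$$

Define
$$g_u(\sigma)=\mathbb E_{G'}\varphi(u+\sigma G'/\sqrt n)-\varphi(u)\in[0,\sigma].$$
Its expectation over $G$ is $H(T+\sigma^2)-H(T)$. As a function of $G$, it is $2\sqrt{T/n}$-Lipschitz.

*Comparison for a fixed distribution.* By Gaussian concentration, with probability at least $1-n^{-3}$,
$$\sup_z|\langle u,e(z)\rangle|\le C\sqrt{T\Lambda\ln(n)/n}\le\theta/2,$$
provided the constant $c$ of the theorem is small enough. Fix such a $u$.

Then $P$ is given by (4), $Pe=u$, and $P\gamma(t)=P_0\gamma(t)+\langle c(t),u\rangle$. Moreover $|u|\le\theta/2$, so the covariance of $e(Z)$ under $P$ lies between $(1-\theta)I$ and $(1+\theta)I$.

The function $\psi_u(x)=\varphi(u+x)-\varphi(u)+\langle c(s_S),x\rangle$ is convex, nonnegative, $2$-Lipschitz and zero at $0$. Let $b_k$ be the function $b$ for a sample of size $k$. By the definition of $\omega$,
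$$\mathbb E\big[\,|b_k(r)-\psi_u(r(P_k-P)e)|\ \big|\ u\big]\le r\omega .$$

Consider the four pairs $(k,r)=(n,1),\ (n,1\pm\varepsilon),\ (n/2,1)$, and put $\sigma=r\sqrt{n/k}$. Then $(1+3\theta)\sigma\le2$. Prop. 6 applies to $e(Z_i)-u$, whose squared norm is at most $8\Lambda$. It gives
$$\begin{aligned}\mathbb E[b_k(r)\,|\,u]&\le g_u((1+3\theta)\sigma)+C(\omega+n^{-3}),\\ 
\mathbb E[b_k(r)\,|\,u]&\ge g_u((1-3\theta)\sigma)-\theta g_u(\sigma)-C(\omega+n^{-3}).\end{aligned}\tag{20}$$

*Proof of (5).* Integrate (20) over $G$. The excluded values of $u$ contribute at most $Cn^{-3}$, since all the quantities involved are bounded. By (19),
$$|\mathbb E\,b_k(r)-\sigma^2\bar p|\le C(\theta\bar p+\omega+n^{-3}).$$
For $p_2$ this is the claim. For $\widehat p$, use (2). For $p_1$ and $\mathrm{pen}_{\rm id}$, use (1) and $\theta=\varepsilon^2$.

*Proof of (6).* By Gaussian concentration, each of the finitely many values of $g_u$ in (20) is within $C\sqrt{T\ln(n)/n}$ of its expectation.

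Given $u$, the variables $b_n(r)$, $\operatorname{Ave}_Ip_2(I)$ and $(P-P_n)\gamma(s_S)$ change by at most $C/n$ when one observation is changed. So they are within $C\sqrt{\ln(n)/n}$ of their conditional expectations.

For $C$ large, all these events and the event on $u$ hold together with probability at least $1-n^{-2}$. On their intersection, (19) and (20) bound each of $|b_n(r)-r^2\bar p|$ and $|\operatorname{Ave}_Ip_2(I)-2\bar p|$ by
$$C\big(\theta\bar p+\omega+\varepsilon^{-3/2}n^{-1/2}\ln n\big).$$
We conclude by (1), (2) and the identity $\mathrm{pen}_{\rm id}=p_1+p_2+(P-P_n)\gamma(s_S)$. □

*Proof of (7).* The norms of $L^2(P_0)$ and $L^2(\mu)$ are equivalent, so the bound on $\Lambda$ follows as in (10).

Let $f$ be the part of $\gamma(t)-\gamma(t')$ made of the levels above $l$ in (11). Up to a constant, $(I-\Pi)(\gamma(t)-\gamma(t'))=f-\Pi f$. Moreover
$$|(P_k-P)(f-\Pi f)|\le\sum_{j>l}2a_j|(P_k-P)e_j|+\|f\|_{L^2(P_0)}|(P_k-P)e| .$$
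Now use $\|f\|_{L^2(P_0)}\le CR2^{-l\beta}$, take expectations, and apply (9). □

### A.5. Inequalities used in the main proofs

The first inequality controls the curvature of a convex function at all scales at once.

**Proposition 5.** *Let $\varphi:\mathbb R^N\to\mathbb R$ be convex and $a$-Lipschitz, let $U\sim\mathcal N(0,\tau^2I)$, and let $0<\alpha\le1$. With probability at least $1-\alpha$,*
$$\sup_{\sigma>0}\frac{\mathbb E_G\,\varphi(U+\sigma G)-\varphi(U)}{\sigma^2}\le\frac{6a\sqrt N}{\alpha\tau}.$$

The second is a Gaussian approximation whose main error is a small change of scale.

**Proposition 6.** *There is an absolute constant $C_0$ such that the following holds. Let $\psi:\mathbb R^N\to[0,\infty)$ be convex and $a$-Lipschitz with $\psi(0)=0$, and put $g(r)=\mathbb E\psi(rG)$. Let $\xi_1,\dots,\xi_n$ be i.i.d. centered vectors with $|\xi_i|^2\le A$, where $A\ge N$. Assume that $n\ge2$, $0<\theta\le1/10$ and $n\theta^4\ge C_0A(\ln n)^2$. Then $\bar\xi=n^{-1/2}\sum_i\xi_i$ satisfies*
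$$\begin{aligned}\mathbb E\psi(\bar\xi)&\le g(1+3\theta)+an^{-3}&&\text{if }\operatorname{Cov}(\xi_1)\preceq(1+\theta)I,\\ 
\mathbb E\psi(\bar\xi)&\ge g(1-3\theta)-\theta g(1)-an^{-3}&&\text{if }\operatorname{Cov}(\xi_1)\succeq(1-\theta)I .\end{aligned}$$

### A.6. Proof of Prop. 5

We use Hopf's maximal ergodic inequality [Kre85]. If a Markov operator $\mathcal T$ preserves the law of $U$, then for integrable $f$ and $\lambda>0$,
$$\mathbb P\Big(\sup_{k\ge1}\frac1k\sum_{i<k}\mathcal T^if(U)>\lambda\Big)\le\frac{\mathbb E|f(U)|}\lambda .$$
Its use for semigroups is classical [Ste70].

Let $\mathcal T_tf(u)=\mathbb Ef(e^{-t}u+\sigma_tG)$, with $\sigma_t^2=\tau^2(1-e^{-2t})$, be the Ornstein–Uhlenbeck semigroup. It preserves the law of $U$, and
$$|\mathcal T_t\varphi(u)-\mathbb E\varphi(u+\sigma_tG)|\le at|u|.\tag{21}$$
By (21) and Jensen's inequality, $f_t=\mathcal T_t\varphi-\varphi$ satisfies $f_t(u)\ge-at|u|$. Since $\mathbb Ef_t(U)=0$, it follows that
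$$\mathbb E|f_t(U)|\le2at\tau\sqrt N .$$

Now $f_{kt}=\sum_{i<k}\mathcal T_t^if_t$. Apply Hopf's inequality with $t=2^{-j}$ and let $j\to\infty$. By continuity in $t$,
$$\mathbb P\Big(\sup_{t>0}f_t(U)/t>\lambda\Big)\le2a\tau\sqrt N/\lambda .$$
So, with probability at least $1-\alpha$, we have both $\sup_tf_t(U)/t\le4a\tau\sqrt N/\alpha$ and $|U|\le2\tau\sqrt N/\alpha$.

If $\sigma^2\le\tau^2/2$, then $\sigma=\sigma_t$ for some $t\le\sigma^2/\tau^2$, and (21) gives the result. If $\sigma^2>\tau^2/2$, the Lipschitz bound $a\sigma\sqrt N$ on the numerator is enough. □

### A.7. Proof of Prop. 6

We use Lindeberg's replacement method. Positivity of the Hessian takes the place of the usual bound on third derivatives.

*Smoothing.* Let $\rho=\theta/\sqrt2$ and $\psi_1(x)=\mathbb E\psi(x+\rho G)$. Put
$$\Psi(x)=\mathbb E\psi_1(x+\rho G)=\mathbb E\psi(x+\theta G).$$
Convexity and Gaussian integration by parts give $0\preceq\nabla^2\psi_1\preceq(a/\rho)I$. The same bounds hold for $\nabla^2\Psi$.

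Let $w_0^2=C_1A\ln(n)/n$, where $C_1$ is a large absolute constant and $C_0/C_1$ is large. Let $|w|\le w_0$. Under $\mathcal N(x+w,\rho^2I)$, the log-likelihood ratio with respect to $\mathcal N(x,\rho^2I)$ has law $\mathcal N(s^2/2,s^2)$, where
$$s^2=\frac{|w|^2}{\rho^2}\le\frac{2C_1\theta^2}{C_0\ln n}\le\theta .$$
It exceeds $\theta$ with probability at most $e^{-\theta^2/(8s^2)}\le\iota:=n^{-C_0/(16C_1)}$. Integrate $\nabla^2\psi_1$ against these two laws, and then exchange their roles. We obtain
$$e^{-\theta}\nabla^2\Psi(x)-\frac{a\iota}\rho I\ \preceq\ \nabla^2\Psi(x+w)\ \preceq\ e^{\theta}\nabla^2\Psi(x)+\frac{a\iota}\rho I .$$

For a centered vector $V$ with covariance $\Sigma$, Taylor's formula then gives
$$e^{-\theta}\operatorname{tr}(\Sigma\nabla^2\Psi(x))-\mathcal E\le2\big(\mathbb E\Psi(x+V)-\Psi(x)\big)\le e^{\theta}\operatorname{tr}(\Sigma\nabla^2\Psi(x))+\mathcal E,\tag{22}$$
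where $\mathcal E=(a/\rho)\,\mathbb E\big[|V|^2(\iota+\mathbb 1_{|V|>w_0})\big]$.

We use (22) for $V=\xi_1/\sqrt n$, and for $V=rG/\sqrt n$ with $r^2\le2$. In the first case $|V|\le w_0$. In the second, $\mathbb P(|V|>w_0)\le(\sqrt2\,n^{-C_1/8})^N$. In both cases $\mathbb E|V|^4\le1$. Since $1/\rho\le2n^{1/4}$, the constants can be chosen so that $\mathcal E\le an^{-4}$.

*Upper bound.* Let $r_+^2=e^{2\theta}(1+\theta)$. By (22), for every $x$,
$$\mathbb E\Psi(x+\xi_1/\sqrt n)\le\mathbb E\Psi(x+r_+G/\sqrt n)+an^{-4}.$$
Replace the $n$ summands one at a time. Since $\psi\le\Psi$,
$$\mathbb E\psi(\bar\xi)\le\mathbb E\Psi(r_+G)+an^{-3}=g\Big(\sqrt{r_+^2+\theta^2}\Big)+an^{-3}.$$
The function $g$ is nondecreasing on $[0,\infty)$, and its argument here is at most $1+3\theta$.

*Lower bound.* Let $r_-^2=e^{-2\theta}(1-\theta)$. The same replacement gives
$$\mathbb E\psi(\bar\xi+\theta G)\ge g(r_-)-an^{-3}.$$
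Apply this to the $a$-Lipschitz function $\tilde\psi(x)=(1+\theta)\psi(x/(1+\theta))$. By convexity, $\tilde\psi(\bar\xi+\theta G)\le\psi(\bar\xi)+\theta\psi(G)$. Hence
$$\mathbb E\psi(\bar\xi)+\theta g(1)\ge g\big(r_-/(1+\theta)\big)-an^{-3}.$$
Since $r_-/(1+\theta)\ge1-3\theta$, the proof is complete. □
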